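# Agnostic System Identification Without an Accurate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic guarantees for model-based reinforcement learning require some model in the class to predict well. Yet a planner can often make the right decisions with a model that predicts badly. This paper determines when such a model can be learned. The answer depends on the planner and on the number $k$ of real rollouts that can be run from one state. For every decision rule based on a finite lookahead, a single margin $\beta$ determines the best approximation factor up to an absolute constant. A self-play algorithm attains the factor $2/\beta$ at every horizon and without an exploration distribution, and no learner does better than $1/(6\beta)$. One real rollout per state suffices for one-ply Monte Carlo. Depth-$d$ search in a stochastic environment can require $2^{d-1}$, even when some model in the class makes every decision correctly. For minimax search over $n$ leaves, a constant factor takes $\Theta(\sqrt n)$ rollouts, which is fewer than are needed to run the search once.

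## 1 Introduction

In model-based reinforcement learning, a model matters only through the decisions that a planner makes with it. The theory of the agnostic setting nevertheless judges a model class by its predictions. Ross and Bagnell (2012) bound the loss of DAgger by the prediction error of the best model, given a near-optimal planner. Talvitie (2015) shows that DAgger can fail with one-ply Monte Carlo planning. His DAgger-MC algorithm repairs the failure by running the planner's rollouts in the real environment.

Talvitie closes with two difficulties. First, the class may contain no model with small prediction error. Second, extending the method to Monte Carlo tree search (MCTS) seems to require running the entire search in the real environment, and he asks whether weaker access would do. This paper shows that the two difficulties are linked, and measures how much of the search must be run for real when no model is accurate.

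Call a model *useful* if the planner, run on that model, rarely departs from the decisions it would make with a perfect model. A useful model may have maximal one-step error, generate impossible states, and misjudge every value. We want to learn a model that is nearly as useful as the best one in the class, with a number of episodes polynomial in the horizon and in the logarithm of the class size. Each episode may contain $k$ rollouts. Ordinary interaction is the case $k=1$.

Theorems 1 and 2 show that the best approximation factor is $\Theta(1/\beta)$. Here $\beta$ measures how well the *mean* of a $k$-rollout statistic can separate the situations in which the planner chooses one action from those in which it chooses another. Table 1 lists some consequences.

| Planner | Best approximation factor |
|---|---|
| One-ply Monte Carlo with action gap $\tau$ | At most $2/\tau$, with $k=1$ |
| Depth-$d$ expectimax with gap $1/2$ and $2(d-1)$ actions | Infinite if $k<2^{d-1}$ |
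| Search for a win among $n$ leaves, with $N$ episodes | $\Theta\big(\max\{1,\ n/(k\min\{k,\log N\})\}\big)$ |
| Minimax over $n$ leaves | Constant exactly when $k=\Omega(\sqrt n)$ |

*Table 1: Consequences of the main theorems (Section 6).*

Several earlier approaches weaken the demand for one-step accuracy. Talvitie (2017) uses hallucinated error. Farahmand, Barreto, and Nikovski (2017), Vemula et al. (2023), and Dann, Mansour, and Mohri (2026) use errors in predicted values. All of them still need a model that predicts certain quantities well. At the other extreme, competing with the best *return* in the class is agnostic policy learning, which is intractable even with resets (Krishnamurthy, Li, and Sekhari 2025).

The two endpoints of our problem are familiar. One rollout gives a noisy training signal for a one-ply decision (Ross and Bagnell 2014), and a full search gives a label to imitate (Guo et al. 2014). The contribution here is the characterization for every rule and every $k$.

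The tools have their own history. The learner combines pairwise tournaments (Devroye and Lugosi 2001) with multiplicative weights in an antisymmetric game (Freund and Schapire 1999; Dudík et al. 2015). The lower bound uses the duality between polynomial approximation and bounded indistinguishability (Bogdanov et al. 2016), together with a standard combination lock. Casalaina-Martin et al. (2017) study a related question, namely which properties of a distribution can be elicited from $k$ observations.

## 2 Preliminaries

The environment has a finite set $\mathcal A$ of $A\ge2$ actions and a finite set $\Omega$ of chance outcomes. An episode starts in a state drawn from $\mu$. When action $a$ is taken in state $s$, an outcome $\omega$ is drawn uniformly from $\Omega$ and observed. The next state is a function of $(s,a,\omega)$.

Every visit to a state also reveals a *score*, drawn independently from a distribution attached to that state. Scores lie in a fixed finite subset of $[0,1]$. They represent whatever the planner uses at its leaves, such as a static evaluation or the result of a playout. After $H$ decisions the agent receives a return in $[0,1]$, and $J(\pi)$ is the expected return of policy $\pi$. The dynamics continue for $d$ more steps, so that a lookahead of depth $d$ is always defined. The dynamics, score distributions and returns are unknown.

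The *position* $x_s$ is the lookahead tree at $s$. It assigns to each leaf $(a_1,\omega_1,\dots,a_d,\omega_d)$ the score distribution of the state reached. Let $\mathcal X$ be any set known to contain the positions at all decision states.

A planner is described by its *decision rule*
$$f:\mathcal X\to\mathcal A\cup\{\bot\},$$
which takes each action as a value somewhere. The symbol $\bot$ marks positions that the rule leaves undecided, such as near ties. A model $M$ predicts a position for each state. Planning in $M$ gives a possibly randomized policy $\pi_M$, which follows $f$ on the predicted position whenever $f$ names an action there. Write $\pi_P$ for the policy obtained from a perfect model.

Let $\mathrm{err}(\pi)$ be the probability that, when $\pi$ is run in the real environment, at least one of its $H$ actions differs from $f(x_s)$. Every action differs from $\bot$. Coupling $\pi$ with $\pi_P$ until the first such step gives
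$$J(\pi_P)-J(\pi)\le \mathrm{err}(\pi).\tag{1}$$

The quality of a finite model class $\mathcal M$ is measured by
$$\epsilon_{mdl}=\min_{M\in\mathcal M}\mathrm{err}(\pi_M).$$
A learner has *approximation factor* $\alpha$ with additive error $\epsilon$ if its output always satisfies $\mathrm E[\mathrm{err}(\hat\pi)]\le\alpha\,\epsilon_{mdl}+\epsilon$. The learner knows $f$ and $\mathcal M$. It receives no demonstrations and no exploration distribution.

### 2.1 Rollouts and the Margin

In a *$k$-rollout episode*, the learner may reset up to $k-1$ times to any state already visited in that episode. The policy it finally returns is run without resets.

A *probe* is a randomized, adaptive procedure that explores one position with at most $k$ rollouts. Each rollout starts at the root or at a previously visited node, descends to a leaf, and observes the score there. A *statistic* is a probe with a real output $Z$. Its *mean* is the function $g(x)=\mathrm E_x[Z]$.

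Let $\mathcal G_{k,W}$ be the set of means of statistics with $|Z|\le W$. There are finitely many deterministic probes, each with finitely many transcripts. Hence $\mathcal G_{k,W}$ is a compact, convex, symmetric subset of a finite-dimensional space of bounded functions. Define
$$\mathrm{gap}_{ab}(g)=\inf_{f(x)=a}g(x)-\sup_{f(x)=b}g(x),\qquad \mathrm{osc}(g)=\sup_{\mathcal X}g-\inf_{\mathcal X}g.$$
The *margin* of the rule is
$$\beta_{k,W}(f)=\min_{a\ne b}\ \max\big\{\mathrm{gap}_{ab}(g): g\in\mathcal G_{k,W},\ \mathrm{osc}(g)\le1\big\}.\tag{2}$$
It lies in $[0,1]$. By scaling, whether it is zero does not depend on $W>0$.

The two constraints in (2) have different roles. The bound $W$ on individual outputs will govern the number of episodes. The bound on the oscillation of the mean will govern the damage done by the best model's mistakes. A statistic can therefore be valuable even when a single output says almost nothing about the decision.

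## 3 Bounding Error by Comparing Models

With few rollouts, the learner may never find out which action was correct in any state it visits. It can still compare two models.

Suppose $\beta=\beta_{k,W}(f)>0$. For each unordered pair of actions, fix an order $(a,b)$ and a statistic $Z$ whose mean $g$ attains the maximum in (2). Put $c=\sup_{f=b}g+\beta/2$, so that $c\in[\inf g+\beta/2,\ \sup g-\beta/2]$. Define $Z_{ab}=Z-c$ and $Z_{ba}=-Z_{ab}$. For every ordered pair of distinct actions, $|Z_{ab}|\le 2W$, and the means satisfy
$$g_{ab}=-g_{ba},\qquad |g_{ab}|\le 1-\tfrac\beta2,\qquad g_{ab}(x)\ge\tfrac\beta2\ \text{ whenever } f(x)=a.\tag{3}$$

In a *duel* between policies $\pi$ and $\pi'$, both independently propose an action at every step, and the action is executed as long as they agree. If they first disagree in state $s$, proposing $a$ and $a'$ respectively, the payoff is $g_{aa'}(x_s)$. If they never disagree, it is zero. Let $\Delta(\pi,\pi')$ be the expected payoff. By (3), $\Delta(\pi,\pi')=-\Delta(\pi',\pi)$.

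**Lemma 1.** *For any policies $\pi$ and $\pi'$,*
$$\mathrm{err}(\pi')\le\frac2\beta\big(\mathrm{err}(\pi)+\Delta(\pi,\pi')\big).$$

A policy that does not lose its duel with the best model is thus within a factor $2/\beta$ of that model. The horizon does not appear because a duel pays only once. After the best model makes a mistake, it may enter states where all of its decisions are wrong, and it is not charged for them again.

### 3.1 Proof of Lemma 1

Generate a reference trajectory by following $f$ for $H$ steps, or until $f$ returns $\bot$. In each of its states, including a final undecided one, draw independent proposals from $\pi$ and $\pi'$. Let $T$ and $T'$ be the first steps at which the respective proposals differ from $f$, with value $\infty$ if there is none. Then $\Pr(T<\infty)=\mathrm{err}(\pi)$ and $\Pr(T'<\infty)=\mathrm{err}(\pi')$. Couple the duel with this trajectory up to step $\min\{T,T'\}$.

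Let $p=\Pr(T\le T',\,T<\infty)$ and $p'=\Pr(T'<T)$. There are three cases.

- If $T'<T$, the first disagreement occurs at step $T'$, and $\pi$ is correct there. The payoff is at least $\beta/2$.
- If $T=T'=\infty$, the payoff is zero.
- Otherwise, which has probability $p$, the payoff is at least $-(1-\beta/2)$.

Since $p+p'\ge\mathrm{err}(\pi')$ and $p\le\mathrm{err}(\pi)$,
$$\Delta(\pi,\pi')\ge\tfrac\beta2(p+p')-p\ge\tfrac\beta2\,\mathrm{err}(\pi')-\mathrm{err}(\pi).\qquad\square$$

### 3.2 Relationship to Prediction Error

Consider one-ply Monte Carlo. Let $Q_x(a)$ be the mean leaf score of a rollout that starts with $a$ and continues with a fixed rollout policy. Let $f(x)=a$ when $Q_x(a)$ exceeds all other action values by at least $\tau$, and let $f(x)=\bot$ when there is no such action.

A planner that is greedy for the model's values $Q^M$ errs in a decided state only if some value is wrong by at least $\tau/2$. Hence
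$$\mathrm{err}(\pi_M)\le\Pr(\text{an undecided state is reached})+\frac2\tau\,\mathrm E\sum_h\max_a\big|Q^M(s_h,a)-Q_{x_{s_h}}(a)\big|,$$
with both terms evaluated along the reference trajectory.

Given an action gap, small rollout-value error of the kind studied by Talvitie (2015) therefore implies usefulness. The converse fails, since any distortion that preserves the best action leaves $\mathrm{err}(\pi_M)$ unchanged. Note also that $\epsilon_{mdl}$ is fixed before learning begins. The corresponding terms for DAgger and DAgger-MC depend on the training distribution that the algorithm happens to generate.

## 4 Learning a Useful Model

Lemma 1 suggests searching for a distribution over models that loses no duel. Algorithm 1 does so by self-play. One real episode updates the weight of every model.

**Algorithm 1: Dueling system identification**

*Require:* class $\mathcal M$, statistics $Z_{ab}$, number of episodes $N$.

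1. Let $w_1$ be uniform on $\mathcal M$, and let $\eta=\sqrt{HA\ln|\mathcal M|/N}$.
2. For $n=1,\dots,N$:
   1. Draw $M_n\sim w_n$. Draw $(h,b)$ uniformly from $\{1,\dots,H\}\times\mathcal A$.
   2. Run $\pi_{M_n}$ in the environment to obtain $s_1,a_1,\dots,s_h$. Draw its next proposal $a_h$ without executing it.
   3. If $b\ne a_h$, run the statistic $Z_{b\,a_h}$ from $s_h$ and call its output $Z$. Otherwise let $Z=0$.
   4. For each $M$, draw fresh proposals from $\pi_M$ at $s_1,\dots,s_h$. Set $G_n(M)=Z/(2W)$ if they equal $(a_1,\dots,a_{h-1},b)$, and $G_n(M)=0$ otherwise.
   5. Set $w_{n+1}(M)\propto w_n(M)e^{\eta G_n(M)}$.
3. Return $\hat M$, drawn uniformly from $M_1,\dots,M_N$.

The probe's first rollout continues the trajectory that reached $s_h$, so each iteration is one $k$-rollout episode.

**Theorem 1.** *Let $\beta=\beta_{k,W}(f)>0$, $|\mathcal M|\ge2$ and $N\ge HA\ln|\mathcal M|$. In every environment, Algorithm 1 satisfies*
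$$J(\pi_P)-\mathrm E[J(\pi_{\hat M})]\ \le\ \mathrm E[\mathrm{err}(\pi_{\hat M})]\ \le\ \frac2\beta\,\epsilon_{mdl}+\frac{8W}{\beta}\sqrt{\frac{HA\ln|\mathcal M|}{N}}.$$

The output is a single model from the class, to be used with the unmodified planner.

*Proof.* The first inequality is (1). For the second, condition on the past and on $M_n$. In the duel between $\pi_M$ and $\pi_{M_n}$, consider the events that the first disagreement is at step $h$ and $\pi_M$ proposes $b$ there. They are disjoint, and the algorithm examines each with probability $1/(HA)$. So, conditionally,
$$\mathrm E[G_n(M)]=\frac{\Delta(\pi_M,\pi_{M_n})}{2WHA},\qquad \mathrm E[G_n(M)^2]\le\frac1{HA}.$$
Because $M_n\sim w_n$ and $\Delta$ is antisymmetric, $\mathrm E\langle w_n,G_n\rangle=0$.

We have $|\eta G_n|\le1$. Applying $e^u\le1+u+u^2$ to the total unnormalized weight gives the usual exponential-weights inequality: for every $M$,
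$$\sum_nG_n(M)\le\sum_n\langle w_n,G_n\rangle+\frac{\ln|\mathcal M|}\eta+\eta\sum_n\langle w_n,G_n^2\rangle.$$
Take expectations and multiply by $2WHA/N$ to obtain
$$\mathrm E[\Delta(\pi_M,\pi_{\hat M})]\le4W\sqrt{HA\ln|\mathcal M|/N}.$$
Now apply Lemma 1 with $M$ the best model in the class. $\square$

These arguments use only (3) and the bound on $Z_{ab}$. They hold in any MDP in which the statistics can be run. They also allow any policies $\pi_M$, so the sampling error of a Monte Carlo planner can simply be included in $\mathrm{err}(\pi_M)$.

## 5 The Margin Is Necessary

The next theorem applies to every rule $f$. The learner may use unlimited computation, observe returns, and output any policy.

**Theorem 2.** *Consider learners that use $N$ episodes of $k$ rollouts each. Let $m=Nk+1$ and $\beta=\beta_{k,W}(f)$.*

1. *If $W\ge8m$, there is a class of two models such that every learner has an environment with $H=1$ in which*
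$$\epsilon_{mdl}\le\beta,\qquad \mathrm E[\mathrm{err}(\hat\pi)]\ge\tfrac13.$$
2. *If $2^H\ge16m$ and $W\ge8mH$, there is a class of $2^H$ models such that every learner has an environment with horizon $H$ in which*
$$\epsilon_{mdl}\le H\beta,\qquad J(\pi_P)\ge1-H\beta,\qquad \mathrm E[J(\hat\pi)]\le\tfrac14.$$

Part 1 matches the factor in Theorem 1. Part 2 can be applied with $H=O(\log m)$, so aiming only for a good return improves the factor by at most a logarithm. When the margin is zero, $W$ may be arbitrarily large. A class can then contain a flawless decision maker while learning takes $\Omega(2^H/k)$ episodes.

**Corollary 3.** *Suppose some learner has factor $\alpha$ with additive error $1/6$ on one-step problems with two models, using $N$ episodes. Let $W=8(Nk+1)$. Then, with the same $k$, Algorithm 1 has factor $12\alpha$ and additive error $\epsilon\in(0,1]$ for every horizon and class, using $O(\alpha^2W^2HA\ln|\mathcal M|/\epsilon^2)$ episodes.*

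*Proof.* Part 1 gives $\alpha\beta_{k,W}\ge1/6$. Apply Theorem 1. $\square$

### 5.1 Proof of Theorem 2

A small margin yields two distributions over positions that call for different actions but look alike.

**Lemma 2.** *There are actions $a\ne b$ and finitely supported distributions $D_a,D_b$ on $\mathcal X$ with the following properties.*

- *For $c\in\{a,b\}$, we have $D_c(f\ne c)\le\beta/(1+\beta)$.*
- *For every probe, the transcript distributions under $x\sim D_a$ and $x\sim D_b$ are within $1/(2W)$ in total variation.*

*Proof.* Let $(a,b)$ attain the minimum in (2). Let $\mathcal D_c$ be the convex set of distributions $(\lambda+\beta\nu)/(1+\beta)$, where $\lambda$ and $\nu$ are finitely supported distributions on $f^{-1}(c)$ and $\mathcal X$ respectively. Every member has the first property. For $g\in\mathcal G_{k,W}$,
$$\inf_{D_a\in\mathcal D_a,\,D_b\in\mathcal D_b}\big(\mathrm E_{D_a}g-\mathrm E_{D_b}g\big)=\frac{\mathrm{gap}_{ab}(g)-\beta\,\mathrm{osc}(g)}{1+\beta}.$$

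If $\mathrm{osc}(g)\le1$, the right side is at most $\beta/(1+\beta)\le1/2$. If $\mathrm{osc}(g)>1$, then $g/\mathrm{osc}(g)$ is feasible in (2), and the right side is at most zero.

The payoff is bilinear and $\mathcal G_{k,W}$ is compact and convex. The minimax theorem therefore provides a single pair $(D_a,D_b)$ with $\mathrm E_{D_a}g-\mathrm E_{D_b}g\le1$ for all $g\in\mathcal G_{k,W}$. Apply this to the statistic that outputs $W$ on a given set of transcripts and $-W$ elsewhere. $\square$

**The environments.** A state consists of a context, drawn uniformly from $\{1,\dots,U\}$ at the start of the episode, and the history of actions and chance outcomes. The states thus form $U$ trees.

Fix $\sigma\in\{a,b\}^H$. Independently for every state at decision step $h$, draw a position from $D_{\sigma_h}$. Use it to set the score distributions exactly $d$ levels below that state. These assignments never conflict, because a state has at most one ancestor $d$ levels above it. Unassigned scores are constant. The draws are made once and define a fixed environment.

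In part 1 the return is always zero. In part 2 it is one if the $H$ actions equal $\sigma$, and zero otherwise.

**The models.** Fix positions $x^a,x^b$ with $f(x^c)=c$. The model $M_\sigma$ predicts $x^{\sigma_h}$ in every state at step $h$, so its planner plays $\sigma$. The class consists of all $2^H$ such models.

In the environment drawn for $\sigma$, the quantity $\mathrm{err}(\pi_{M_\sigma})$ is an average of $U$ independent variables in $[0,1]$, each with mean at most $H\beta/(1+\beta)$. For large $U$, the event
$$\mathcal E=\{\mathrm{err}(\pi_{M_\sigma})\le H\beta\}$$
therefore has probability at least $9/10$. If $\beta=0$ it holds surely. In part 2, this event also implies $J(\pi_P)\ge1-H\beta$.

**Removing the information in the scores.** Consider the $N$ training episodes followed by one test episode of $\hat\pi$. For large $U$, their contexts are distinct except with probability $1/32$. Condition on distinct contexts, and draw each position when its state is first visited. There are at most $m$ rollouts, so at most $mH$ positions are drawn.

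Define a *null process* in which every position is drawn from $D_a$, while returns are unchanged. Pass from the real process to the null process by changing the distribution of one position at a time, in order of first visit.

Two consecutive processes agree until the first visit to the state $v$ whose position is being changed. That position affects only the scores $d$ levels below $v$, and only in the current episode. The learner examines those scores with at most $k$ rollouts, each entering the lookahead tree at $v$ or restarting at a node already visited. A probe of $x_v$ can simulate the entire remaining interaction, drawing all other positions itself and ignoring anything the learner would not see.

By Lemma 2, each change moves the distribution of the learner's observations and actions by at most $1/(2W)$. The total change is at most $mH/(2W)\le1/16$.

**Part 1.** The null process does not depend on $\sigma$. Choose $\sigma=c\in\{a,b\}$ so that the test action equals $c$ with probability at most $1/2$ in that process. In the real process this probability is some $p\le9/16$.

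The test action is independent of the test position, which satisfies $f=c$ with some probability $q\ge1/2$. The action is therefore correct with probability at most
$$pq+(1-p)(1-q)\le\max\{p,\tfrac12\}\le\tfrac9{16}.$$
Allowing for repeated contexts gives $19/32$. Conditioning on $\mathcal E$ gives at most $(19/32)/(9/10)<2/3$. Some fixed environment in $\mathcal E$ satisfies the claim.

**Part 2.** Draw $\sigma$ uniformly. Until a return of one is seen, the null process agrees with a process in which all returns are zero. That process is independent of $\sigma$ and tries at most $m$ action sequences of length $H$. A return of one therefore appears in the null process with probability at most $m2^{-H}\le1/16$.

The expected real test return is at most $1/16+1/16+1/32=5/32$. Conditioning on $\mathcal E$ leaves it below $1/4$, and again some fixed environment satisfies the claim. $\square$

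## 6 Margins of Standard Planners

### 6.1 One-Ply Monte Carlo

**Proposition 4.** *The one-ply rule with gap $\tau$ from Section 3.2 has $\beta_{1,1}\ge\tau$.*

*Proof.* Choose $a$ or $b$ with a fair coin and run one rollout. Output its score if $a$ was chosen, and minus its score otherwise. The mean is $(Q_x(a)-Q_x(b))/2$, which has oscillation at most one and gap at least $\tau$. $\square$

There is a converse. Suppose $\beta_{1,W}(f)>0$. By (3), $f$ can be computed on its decided positions by averaging each $Z_{ab}$ over independent rollouts from the root and selecting the action that wins all its comparisons. Thus the only rules for which useful models are learnable without resets are those computable by plain rollout averaging.

### 6.2 Tree Search in Stochastic Environments

The *expectimax rule* takes expectations over chance outcomes and maxima over actions down to depth $d$. Suppose it chooses the best root action whenever that action leads by at least $1/2$. Sparse sampling (Kearns, Mansour, and Ng 2002) and UCT (Kocsis and Szepesvári 2006) converge to this choice as their budgets grow.

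**Proposition 5.** *Let $d\ge2$ and $A=|\Omega|=2(d-1)$, and let $\mathcal X$ contain all positions with deterministic scores in $\{0,1\}$. The expectimax rule has margin zero for every $k<2^{d-1}$.*

The case $d=2$ shows the obstacle. One root action leads to a state where one of two actions wins. The other leads to a state where one side of a coin wins. The values are $1$ and $1/2$, but a single rollout wins half the time in either case. The proof nests this example.

*Proof.* Define random trees of two types, *skill* and *luck*. At depth zero, skill is a leaf with score one and luck is a leaf with score zero. At depth $j\ge1$:

- A skill tree draws $a^*$ uniformly. Its child $(a,\omega)$ has type skill exactly when $a=a^*$.
- A luck tree draws $\omega^*$ uniformly. Its child $(a,\omega)$ has type skill exactly when $\omega=\omega^*$.

Given their types, the children are independent trees of depth $j-1$. A skill tree has value one. A luck tree has value $1-(1-1/A)^j\le j/A$.

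We claim that any set of fewer than $2^j$ leaves has the same joint distribution under both types. This is vacuous for $j=0$. For $j\ge1$, at most one child contains $2^{j-1}$ or more of the leaves. By induction, the distributions in the other children do not depend on their types. The exceptional child has type skill with probability $1/A$ under either parent type. This proves the claim.

Now place skill trees of depth $d-1$ below one root action, and luck trees below all the others, independently. The chosen action leads by at least $1/2$. The probability of a probe's transcript depends on the position only through the scores of at most $k$ named leaves. For $k<2^{d-1}$ it is therefore the same whichever action was chosen, and no mean has a positive gap. $\square$

By Theorem 2, learning for this planner takes exponentially many episodes in $H$ unless the learner has exponentially many rollouts per episode in $d$. In the other direction, sparse sampling is a probe with $d^{O(d)}$ rollouts that identifies an action with this lead with probability $2/3$. For the rule that leaves all other positions undecided, it gives margin at least $1/3$.

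### 6.3 Searching for a Win

Let $A=2$, $|\Omega|=1$, and let scores be deterministic and in $\{0,1\}$. Each root action has $n=2^{d-1}$ leaves below it. Let $f$ choose the first action if a winning leaf lies below it, and the second action otherwise.

**Proposition 6.** *Let $W\ge6$ and $r=\min\{k,\lfloor\log_6W\rfloor\}$. Then*
$$\frac1{32}\min\Big\{1,\frac{kr}n\Big\}\le\beta_{k,W}(f)\le1154\,\frac{kr}n.$$

This is a version, for probes, of the known tradeoffs between degree and weight for OR (Nisan and Szegedy 1994; Bogdanov and Williamson 2017; Huang and Viola 2022). The proof uses Markov's inequality: a polynomial of degree $D$ bounded by $K$ in absolute value on an interval of length $R$ has derivative at most $2D^2K/R$ there.

*Proof of the upper bound.* Let $g$ attain the margin $\beta$. Let $p_i(\theta)$ be its expectation when the leaves below action $i$ win independently with probability $\theta$ and all other leaves lose. Then $p=p_1-p_2$ is a polynomial of degree at most $k$, with
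$$p(0)=0,\qquad |p|\le1\text{ on }[0,1],\qquad p(1/n)\ge\big(1-(1-1/n)^n\big)\beta\ge\beta/2.$$
Markov's inequality gives $\beta\le4k^2/n$, which settles the case $r=k$.

Suppose $r<k$, so that $W<6^{r+1}$, and put $R=r/k$. If $1/n>R$, then $kr/n>1$ and there is nothing to prove. Otherwise, sum over the transcripts of the probe to obtain, for complex $\theta$,
$$|p(\theta)|\le2W(|\theta|+|1-\theta|)^k\le2We^{2k|\theta|}.$$
On $|\theta|\le2R$ this is at most $12(6e^4)^r\le2^D$, where $D=12r$. By Cauchy's estimate, the coefficient of $\theta^j$ has magnitude at most $2^D(2R)^{-j}$.

On $[0,R]$, the terms of degree above $D$ therefore contribute at most $\theta/R$ in absolute value. The remaining polynomial vanishes at zero and is bounded by two there. Markov's inequality gives
$$p(\theta)\le(4D^2+1)\theta/R\le577kr\theta\qquad(0\le\theta\le R).$$
Set $\theta=1/n$.

*Proof of the lower bound.* Let $T_j$ be the Chebyshev polynomials. With $\theta=\sin^2t$ and $t\in[0,\pi/2]$, define
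$$\varphi(\theta)=\frac1r\sum_{j=1}^r\frac{1-T_j(1-2\theta)}2=\frac1r\sum_{j=1}^r\sin^2(jt).$$
This polynomial has degree $r$, vanishes at zero, and maps $[0,1]$ into $[0,1]$. The coefficients of $T_j(1-2\theta)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. Those of $\varphi$ therefore sum to at most $6^r\le W$.

If $rt\le\pi/2$, the bound $\sin(jt)\ge2jt/\pi$ gives $\varphi\ge r^2\theta/8$. If $rt>\pi/2$, then $r\sin t>1$, and summing the cosines gives $\varphi\ge\frac12-\frac1{4r\sin t}\ge\frac14$. In both cases $\varphi(\theta)\ge\frac18\min\{1,r^2\theta\}$.

Run $r$ independent batches of $\lfloor k/r\rfloor$ uniform rollouts below the first action. Let $I_j$ indicate a win in batch $j$, and let $\theta=\mathrm E[I_j]$. Form $Z$ by replacing each power $\theta^i$ in $\varphi$ with $I_1\cdots I_i$. Then $|Z|\le W$ and $\mathrm E[Z]=\varphi(\theta)$.

If there is no winning leaf, the mean is zero. Otherwise $\theta\ge\frac12\min\{1,k/(2rn)\}$, and the mean is at least $\frac1{32}\min\{1,kr/n\}$. $\square$

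Take $W=N^{1/4}$ in Theorem 1 and $W=8(Nk+1)$ in Theorem 2. Suppose $\epsilon\le1/6$ and $N$ exceeds a fixed polynomial in $n$, $1/\epsilon$ and given bounds on $H$ and $\ln|\mathcal M|$. The best worst-case approximation factor is then
$$\Theta\Big(\max\Big\{1,\ \frac{n}{k\min\{k,\log N\}}\Big\}\Big).$$
With a number of episodes polynomial in $n$, a constant factor requires $\Omega(n/\log n)$ real rollouts from the same state. This is the whole search, up to a logarithm.

### 6.4 Minimax Search

Keep the setting of Section 6.3, but let $f$ be any nonconstant Boolean function of the $n$ leaves below the first action. The *threshold degree* of $f$ is the least degree of a polynomial that is positive where $f$ is true and negative where it is false. Its *approximate degree* is the least degree of a polynomial within $1/3$ of $f$ everywhere.

**Proposition 7.** *The margin is positive exactly when $k$ is at least the threshold degree. If $k$ is at least the approximate degree, then $\beta_{k,W}\ge1/5$ for some $W$ depending only on $f$. Conversely, a margin $\beta>0$ implies approximate degree $O(k/\beta^2)$.*

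*Proof.* Every mean is a polynomial of degree at most $k$ in the scores. Every such polynomial is also a mean: sample a monomial in proportion to the magnitude of its coefficient, read its leaves, and rescale. Fixing the irrelevant leaves to zero proves the first claim.

An approximating polynomial has gap at least $1/3$ and oscillation at most $5/3$, which proves the second.

For the third, take $u=(1+g_{ab})/2$ from (3). It lies in $[0,1]$ and is at least $\beta/4$ from $1/2$ on the correct side. The probability that a majority of $O(1/\beta^2)$ coins of bias $u$ show heads is the required polynomial. $\square$

Minimax search evaluates a read-once AND–OR formula. Every such formula on $n$ variables has approximate degree $\Theta(\sqrt n)$. The upper bound follows from Reichardt (2011) and Beals et al. (2001), and the lower bound is due to Aaronson et al. (2021). So $\Theta(\sqrt n)$ rollouts per episode are necessary and sufficient for a constant factor.

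In comparison, evaluating the complete binary alternating tree with bounded error takes $\Theta(n^{0.753\ldots})$ leaf queries (Santha 1995). The learner can identify a useful model without having enough rollouts to carry out the search. The number of episodes stays linear in $H\ln|\mathcal M|$, though its dependence on $n$ may be exponential in $\sqrt n\log n$.

## 7 Discussion and Future Work

The results concern real experience and do not address computation. Algorithm 1 runs the planner in every model of the class. Its proof needs only a no-regret learner for the gains $G_n$, so it would be valuable to find model classes for which such a learner is efficient.

The error measure is strict, since one wrong or undecided step spoils an episode. A planner with frequent near ties is better served by bounds on value error, such as those for DAgger-MC. Neither kind of guarantee implies the other in general.

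The lower bounds treat scores as a heuristic that may vary freely across depths and need not be tied to the return. If successive decisions are known to optimize one observable short-horizon objective, direct policy evaluation can supply further information. Finally, Theorem 2 is tight up to a constant for decisions, but leaves a factor of order $\log(Nk)$ for returns.

## 8 Conclusions

A model class can support good planning without containing any accurate model. Whether a learner can find a useful model in it is determined by the planner's margin. One-ply Monte Carlo has a positive margin with a single real rollout, while stochastic tree search can need exponentially many from one state. For deterministic Boolean rules, the number of rollouts needed for any finite approximation factor is the threshold degree, and the number needed for a constant factor is of the order of the approximate degree.

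## References

Aaronson, S.; Ben-David, S.; Kothari, R.; Rao, S.; and Tal, A. 2021. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *STOC*.

Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; and de Wolf, R. 2001. Quantum lower bounds by polynomials. *Journal of the ACM* 48(4).

Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

Bogdanov, A., and Williamson, C. 2017. Approximate bounded indistinguishability. In *ICALP*.

Casalaina-Martin, S.; Frongillo, R.; Morgan, T.; and Waggoner, B. 2017. Multi-observation elicitation. In *COLT*.

Dann, C.; Mansour, Y.; and Mohri, M. 2026. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.

Devroye, L., and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.

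Dudík, M.; Hofmann, K.; Schapire, R. E.; Slivkins, A.; and Zoghi, M. 2015. Contextual dueling bandits. In *COLT*.

Farahmand, A.-m.; Barreto, A.; and Nikovski, D. 2017. Value-aware loss function for model-based reinforcement learning. In *AISTATS*.

Freund, Y., and Schapire, R. E. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29.

Guo, X.; Singh, S.; Lee, H.; Lewis, R. L.; and Wang, X. 2014. Deep learning for real-time Atari game play using offline Monte-Carlo tree search planning. In *NIPS*.

Huang, X., and Viola, E. 2022. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory* 14(1).

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *ECML*.

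Krishnamurthy, A.; Li, G.; and Sekhari, A. 2025. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

Nisan, N., and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

Reichardt, B. W. 2011. Reflections for quantum query algorithms. In *SODA*.

Ross, S., and Bagnell, J. A. 2012. Agnostic system identification for model-based reinforcement learning. In *ICML*.

Ross, S., and Bagnell, J. A. 2014. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

Santha, M. 1995. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms* 6(1).

Talvitie, E. 2015. Agnostic system identification for Monte Carlo planning. In *AAAI*.

Talvitie, E. 2017. Self-correcting models for model-based reinforcement learning. In *AAAI*.

Vemula, A.; Song, Y.; Singh, A.; Bagnell, J. A.; and Choudhury, S. 2023. The virtues of laziness in model-based RL: A unified objective and algorithms. In *ICML*.
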